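# Locally compact cones in nonsmooth analysis: arbitrary Banach spaces and two converse theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani compared limiting Fréchet and approximate subdifferentials and normal cones on Asplund spaces, assuming that the normals lie in a weak-star locally compact cone $K^*$. We prove the following.

- The space may be any Banach space if the unit ball of the locally compact cone $K^*$ is norm-fragmented. The approximate constructions are then the weak-star closures of the limiting ones, and the "liminf" formula holds. No closure is needed if that ball is also angelic.
- For a convex weak-star closed cone, the closure formula holds for all sets, or all functions, with normals in the cone if and only if the cone is locally compact and fragmented.
- For an individual closed set in a reflexive space, at a point where the limiting normal cone is not the whole dual, the local compactness hypothesis is equivalent to the coincidence of the two normal cones in all $C^1$ coordinates.

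*Mathematics Subject Classification.* Primary 49J52; Secondary 46B20, 46B22.

*Key words and phrases.* Locally compact cones, fragmentability, subdifferentials, normal cones, tangent cones.

## 1. Introduction

Three examples will explain the questions treated here. Let $X$ be a real Banach space. For a finite dimensional subspace $L$, let $\|x^*\|_L$ be the norm of the restriction of $x^*\in X^*$ to $L$. A weak-star closed cone $K^*\subset X^*$, convex or not, is *locally compact* exactly when there are such an $L$ and a number $N\ge1$ with
$$\|x^*\|\le N\|x^*\|_L\qquad\forall x^*\in K^* \tag{1.1}$$
(Jourani [14, Theorem 2.8]). Equivalently, $0$ is not in the weak-star closure of the unit vectors of $K^*$.

Let $d_C$ be the distance function of a closed set $C$, and let $\partial_A$ be the approximate subdifferential. We say that $K^*$ *controls* $C$ at $x\in C$ if
$$\partial_A d_C(u)\subset K^*\qquad\text{for all }u\in C\text{ near }x.$$
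If a locally compact cone controls $C$ at $x$, then in every Banach space the approximate normal cone satisfies
$$N_A(C,x)=\hat N_G(C,x):=\mathbb R_+\partial_Ad_C(x) \tag{1.2}$$
[14, Theorem 6.2]. The comparison with limiting Fréchet subdifferentials and normals [14, Theorem 4.1, Corollaries 6.4 and 6.5] requires $X$ to be Asplund. For equalities without closures it also requires $X$ to be weakly compactly generated (WCG). The liminf formula [14, Theorem 7.4] is likewise proved in Asplund spaces.

**Example 1.** *(Non-Asplund spaces).* On $C[0,1]$ the function $-\|\cdot\|_\infty$ has no limiting Fréchet subgradient, although it has approximate subgradients everywhere. So the Asplund hypothesis cannot just be deleted. Nevertheless, the two subdifferentials agree for every function on $C[0,1]$ that is Lipschitz for the $L^2$ norm (Corollary 4.3).

**Example 2.** *(Sets with free disposal).* If $P$ is a closed convex cone and $C+P\subset C$, then the polar $P^0$ controls $C$. Theorem 5.3 identifies the cones $P$ for which the comparison holds for all such $C$. For the positive cone of $L^2[0,1]$, even (1.2) fails for some $C$.

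**Example 3.** *(Changes of coordinates).* A line in $\ell^2$ satisfies (1.2), yet no locally compact cone controls it. By Theorem 6.2, a $C^1$ diffeomorphism tangent to the identity at a point of the line bends it into a curve whose approximate normal cone at that point is all of $\ell^2$.

We call $K^*$ *fragmented*, or *angelic*, if its intersection with the dual unit ball has that property (see Section 2). Every weak-star closed cone is fragmented when $X$ is Asplund, and angelic when $X$ is WCG. Our results are these.

- **Section 4.** The comparison theorems and the liminf formula of [14] hold in every Banach space, with "$X$ is Asplund" replaced by "$K^*$ is fragmented" and "$X$ is WCG" replaced by "$K^*$ is angelic".
- **Section 5.** Let $K^*$ be convex. Then (1.2) holds for all controlled sets if and only if $K^*$ is locally compact. The formula $N_A=\mathrm{cl}^*N_F$ holds for all of them if and only if $K^*$ is locally compact and fragmented.
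- **Section 6.** Let $X$ be reflexive and let $x$ be a non-isolated point of $C$. If no locally compact cone controls $C$ at $x$, a $C^1$ change of coordinates puts any prescribed separable set into $N_A$ and leaves $N_F$ unchanged.

The comparison theorems originate with Borwein and Fitzpatrick [1] and Mordukhovich and Shao [19]. The later versions in [18, Section 3.2.3] are still set in Asplund or WCG Asplund spaces and rest on Fabian's theorem [9]. Jourani and Zakaryan [15] extended the liminf inclusion under trustworthiness assumptions, again made on the whole space. Ioffe [12] showed that control by a locally compact cone is equivalent to the compactly epi-Lipschitzian property. Particular failures in the absence of compactness are given in [2, 3]. Our converses apply to every convex cone, and in reflexive spaces to every closed set at a non-isolated point.

Several ideas are borrowed. Lemma 3.3 is the argument with an almost maximal directional derivative and a small slice, due to Fitzpatrick [13] and Lindenstrauss and Preiss [16]. The latter paper already puts a smallness assumption on the derivatives of a Lipschitz function instead of on the whole dual. The passage from nets to sequences follows [1]. Unbounded nets of subgradients, as in Section 6, are used in [2].

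**Notation.** Closed balls are written $B(u,r)$, and $B^*$ is the dual unit ball. Closed subsets of $X^*$ are understood to be weak-star closed. We write $\sigma_D$ for the support function of $D\subset X^*$, $\Psi_C$ for the indicator function of $C$, and $S^0$ for the negative polar of $S$. For $\varepsilon\ge0$ put
$$\partial^F_\varepsilon f(u)=\Big\{x^*:\ \liminf_{h\to0}\frac{f(u+h)-f(u)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\},$$
$$\partial^-_\varepsilon f(u)=\Big\{x^*:\ \langle x^*,h\rangle\le\liminf_{t\downarrow0,\ h'\to h}\frac{f(u+th')-f(u)}t+\varepsilon\|h\|\quad\forall h\Big\}.$$
Take weak-star sequential upper limits as $u\to x$, $f(u)\to f(x)$ and $\varepsilon\downarrow0$. Those of $\partial^F_\varepsilon f(u)$, $\partial^-_\varepsilon f(u)$ and $\partial^-_0f(u)$ are $\partial_Ff(x)$, $\partial_A^{\sigma_1}f(x)$ and $\partial_A^{\sigma_2}f(x)$, respectively.

The set $\partial_Af(x)$ is the intersection, over finite dimensional $L$, of the topological upper limits of $\partial^-_\varepsilon(f+\Psi_{u+L})(u)$. Restrictions to $L$ of weak-star convergent nets converge in norm, and Dini and Fréchet subgradients agree on $L$. The definition can therefore be read as follows.

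**(A)** *$x^*\in\partial_Af(x)$ if and only if, for every finite dimensional $L$ and every $\varepsilon>0$, there is $u$ with $\|u-x\|<\varepsilon$, $|f(u)-f(x)|<\varepsilon$ and*
$$f(u+h)\ge f(u)+\langle x^*,h\rangle-\varepsilon\|h\|\quad\text{for all small }h\in L.$$

In particular, $\partial_Af(x)$ is closed and contains the topological upper limit of $\partial_\varepsilon^-f(u)$.

We put $\hat N=\partial_0^F\Psi_C$, $N_F=\partial_F\Psi_C$, $N_A=\partial_A\Psi_C$ and $N_G=\mathrm{cl}^*\hat N_G$. The sets $\partial_Gf(x)$ and $\hat\partial_Gf(x)$ consist of the $x^*$ for which $(x^*,-1)$ lies in $N_G$, respectively $\hat N_G$, of $\operatorname{epi}f$ at $(x,f(x))$. Clarke's tangent and normal cones are $T$ and $N_c$. The contingent cone $K(C,u)$ consists of the limits of sequences $(c_n-u)/t_n$ with $c_n\in C$ and $t_n\downarrow0$. Weak limits give $WK(C,u)$.

Besides Ekeland's principle [8], we use the following facts, valid in every Banach space [5, 10, 11, 18].

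- For locally Lipschitz functions, $\partial_A$ has nonempty weak-star compact values, obeys the Fermat rule and the sum rule, and is the usual subdifferential on convex functions. Its closed convex hull is Clarke's subdifferential $\partial_c$. Hence $T(C,x)=(\partial_Ad_C(x))^0$.
- $\hat N(C,u)\cap B^*\subset\partial_Ad_C(u)$, and $N_F\subset\hat N_G\subset N_G\subset N_A\cap N_c$.
- If $(u^*,-\lambda)\in\hat N(\operatorname{epi}f,(u,r))$ and $\lambda>0$, then $r=f(u)$ and $u^*/\lambda\in\partial^F_0f(u)$.

## 2. Some properties of cones

A weak-star compact set $Q$ is *fragmented* if each of its nonempty subsets has nonempty relatively weak-star open parts of arbitrarily small norm diameter. Weakly compact sets are fragmented, and $B^*$ is fragmented exactly when $X$ is Asplund. We need the following results (Namioka [20], Bourgin [4, Chapter 4]).

**(F)** *A fragmented weak-star compact set is weak-star sequentially compact, and its closed convex hull is fragmented. A nonempty fragmented weak-star compact convex set has weak-star slices of arbitrarily small diameter.*

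The set $Q$ is *angelic* if every point in the closure of a subset of $Q$ is the weak-star limit of a sequence from that subset. Weakly compact sets and dual balls of WCG spaces are angelic. The next fact is known (see [17]), and we include the short proof.

**Lemma 2.1.** *Let $Q$ be weak-star compact and angelic. Let $Q\supset A_1\supset A_2\supset\cdots$ and $a\in Z:=\bigcap_n\mathrm{cl}^*A_n$. Then $a$ is the limit of a sequence $a_j\in A_{n_j}$ with $n_j\to\infty$.*

**Proof.** Suppose that a closed neighbourhood $V$ of $a$ meets $Z$ only in $a$. Then any sequence $a_n\in A_n\cap V$ converges to $a$, by compactness.

Otherwise take $z_n\in Z\setminus\{a\}$ converging to $a$, and open sets $U_n\ni z_n$ with $a\notin\mathrm{cl}^*U_n$. The closure of $\bigcup_n(A_n\cap U_n)$ contains every $z_n$, and hence $a$. A sequence from this union converging to $a$ has only finitely many terms in each $U_n$. ∎

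The cone $K^*\times\mathbb R$ inherits each of our three properties from $K^*$. This is immediate for local compactness and fragmentability. For the angelic property, given $(a,t)$ in the closure of a bounded set $A$, apply Lemma 2.1 to $A_n=\{a':(a',t')\in A,\ |t'-t|<1/n\}$.

A *null sequence* will mean a weak-star null sequence of unit vectors.

**Lemma 2.2.** *Let $K^*$ be a closed convex cone that is not locally compact. Let $E\subset X$ be a finite dimensional subspace such that restriction maps $K^*$ onto $E^*$. Then $K^*\cap E^\perp$ is not locally compact, and it contains a null sequence if $K^*$ does.*

**Proof.** Lift a basis of $E^*$ and its negative to $K^*$. Taking nonnegative combinations, we find $M$ such that every $\xi\in E^*$ has an extension $k(\xi)\in K^*$ with $\|k(\xi)\|\le M\|\xi\|$.

Let $(a_i)$ be a weak-star null net, or sequence, of unit vectors in $K^*$. The vectors $a_i+k(-a_i|_E)$ belong to $K^*\cap E^\perp$, tend weak-star to $0$, and have norms tending to $1$. ∎

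**Proposition 2.3.** *Let $K^*$ be a closed convex cone that is not locally compact. There is a function*
$$g(y)=\inf_{i\in I}\big(\langle a_i,y\rangle+\gamma_i\big),\qquad a_i\in K^*,\quad\|a_i\|=1,\quad\gamma_i\ge0,$$
*with $g(0)=0$ and $0\in\partial_Ag(0)$. If $K^*$ contains a null sequence, $g$ can be chosen with Gâteaux derivative $0$ at the origin.*

**Proof.** If $(a_n)$ is a null sequence in $K^*$, take $\gamma_n=1/n$. Then
$$g(th)/t=\inf_n\big(\langle a_n,h\rangle+1/(nt)\big)\to0\qquad(t\downarrow0).$$
Since $g$ is Lipschitz, $0\in\partial_0^-g(0)\subset\partial_Ag(0)$.

Suppose now that $K^*$ has no null sequence. The closed subspace $\Lambda=K^*\cap(-K^*)$ is the dual of a quotient of $X$. By the Josefson–Nissenzweig theorem [7], every infinite dimensional dual contains a null sequence, so $\dim\Lambda<\infty$. Choose $E$ such that restriction maps $\Lambda$ bijectively onto $E^*$. The cone $K_1=K^*\cap E^\perp$ contains no line, and by Lemma 2.2 it is not locally compact.

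Let $(a_i)$ list the unit vectors of $K_1$, let $Q$ be their closed convex hull, and put $\gamma_i=0$. Then $0\in Q\subset K_1$, so $0$ is an extreme point of $Q$. Also $Q=\partial_cg(0)$ is the closed convex hull of the compact set $\partial_Ag(0)$. Milman's converse to the Krein–Milman theorem gives $0\in\partial_Ag(0)$. ∎

## 3. Fréchet normals

In this section $X\ne\{0\}$ is any Banach space, $C$ is closed, $W$ is open, and $K^*$ is a fragmented closed cone with
$$\partial_Ad_C(u)\subset K^*\qquad\forall u\in C\cap W.$$
Let $Q$ be the closed convex hull of $K^*\cap B^*$. It is fragmented by (F), and $0\le\sigma_Q\le\|\cdot\|$.

**Lemma 3.1.** *If $c\in C$ and $B(c,3\|h\|)\subset W$, then $d_C(c+h)\le\sigma_Q(h)$.*

**Proof.** Let $h\neq0$. Fix $\sigma_Q(h)<s'<s\le2\|h\|$, and $\lambda>0$ with $\lambda(1+3\|h\|)<s-s'$. Apply Ekeland's principle to
$$\varphi(t,y)=\|y-c-th\|-ts$$
on $[0,1]\times C$, starting from $(0,c)$. We obtain a point $(t,y)$ that satisfies $\varphi(t,y)\le0$ and minimizes $\varphi+\lambda(|\cdot-t|+\|\cdot-y\|)$. Then $\|y-c\|\le3\|h\|$, so $\partial_cd_C(y)\subset Q$.

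Suppose $t<1$. For small $\tau>0$ there is $y'\in C$ with $\|y'-y-\tau h\|\le\tau s'$. Passing to $(t+\tau,y')$ lowers $\varphi$ by at least $\tau(s-s')$, over a distance at most $\tau(1+3\|h\|)$. This contradicts minimality. Hence $t=1$ and $d_C(c+h)\le s$. ∎

Let $D\subset X^*$ be nonempty, convex and weak-star compact. We say that $D$ *supports $C$ at $u\in C$ with radius $R>0$* if
$$\sigma_D(u-c)\ge0\qquad\forall c\in C\cap B(u,R).$$
For $D=a+\varepsilon B^*$ this reads $\langle a,c-u\rangle\le\varepsilon\|c-u\|$.

**Lemma 3.2.** *Let $c_0\in C$ and $0<\eta\le\varepsilon\delta/2$. Suppose that $\sigma_D(c_0-c)\ge-\eta$ for all $c\in C\cap B(c_0,\delta)$. Then $D+\varepsilon B^*$ supports $C$ with radius $\delta/2$ at some point $u$ with $\|u-c_0\|\le\eta/\varepsilon$.*

**Proof.** Apply Ekeland's principle to $F(c)=\sigma_D(c_0-c)$ on $C\cap B(c_0,\delta)$. It gives $u$ with $\|u-c_0\|\le\eta/\varepsilon$ such that, on this set,
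$$F(u)\le F(c)+\varepsilon\|u-c\|\le F(u)+\sigma_D(u-c)+\varepsilon\|u-c\|.\qquad∎$$

**Lemma 3.3.** *Let $\Phi$ be Lipschitz on a nonempty open convex set $U$. Suppose that the closed convex hull $A$ of $\bigcup_{z\in U}\partial_c\Phi(z)$ is fragmented. For all $\varepsilon,\beta>0$ there are $a\in A$ and a ball $B(z,\delta)\subset U$ with*
$$\Phi(z+h)\ge\Phi(z)+\langle a,h\rangle-\varepsilon\|h\|-\beta\delta\qquad(\|h\|\le\delta). \tag{3.1}$$

**Proof.** By (F), some $e\in X$ determines a slice of $A$ of diameter at most $\varepsilon$. Take $a\in A$ with $\langle a,e\rangle=\sigma_A(e)$. Since $A$ is bounded, there is $\eta>0$ such that, for $\|k\|\le\eta$, the maximum of $\langle\cdot,e-k\rangle$ over $A$ is attained in that slice. Thus
$$\sigma_A(e-k)\le\sigma_A(e)-\langle a,k\rangle+\varepsilon\|k\|.$$

By Lebourg's mean value theorem, $\sigma_A(v)$ is the supremum of the difference quotients of $\Phi$ in $U$ in the direction $v$. Choose $[z,z+te]\subset U$, with $t>0$, such that
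$$\Phi(z+te)-\Phi(z)\ge t(\sigma_A(e)-\beta\eta).$$
After cutting the segment into short equal pieces and keeping the best one, we may assume $B(z,t\eta)\subset U$. Put $\delta=t\eta$. For $h=tk$ with $\|k\|\le\eta$ we have $\Phi(z+h)\ge\Phi(z+te)-t\sigma_A(e-k)$, and (3.1) follows. ∎

The next lemma replaces a supporting set by a small ball. Its part (ii) nearly preserves the old inequality on the entire old ball, which is what permits iteration.

**Lemma 3.4.** *Let $D$ support $C$ at $u\in C\cap W$ with radius $R$, and let $\varepsilon,r>0$. There are $u'\in C\cap W\cap B(u,r)$ and $a\in D+\varepsilon B^*$ such that*

*(i) $a+2\varepsilon B^*$ supports $C$ at $u'$ with some radius;*

*(ii) $\sigma_D(u'-c)\ge-3\varepsilon\|u'-c\|$ for all $c\in C\cap B(u,R)$.*

**Proof.** We may assume $r\le R$ and $B(u,r)\subset W$. Let $M\ge\varepsilon$ be a Lipschitz constant of the sublinear function $p=\sigma_D+\varepsilon\|\cdot\|$. Put
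$$C_R=C\cap B(u,R),\qquad\Phi(z)=\inf_{c\in C_R}p(z-c).$$
We have $p(u-c)\ge\varepsilon\|u-c\|$ on $C_R$. Hence $\Phi(u)=0$, $\Phi$ is finite, and $\Phi(z')-\Phi(z)\le p(z'-z)$.

Let $U$ be the open ball about $u$ of radius $s=\varepsilon r/(12M)$. For $z\in U$ and $c\in C_R$,
$$p(z-c)\le\Phi(z)+Ms\quad\Longrightarrow\quad\|c-u\|\le r/4, \tag{3.2}$$
because then $\varepsilon\|c-u\|\le p(u-c)\le3Ms$.

Take such $z$ and $c$, let $z'\in U$, and put $h=z'-z$. Since $\|h\|<r/6$, Lemma 3.1 applies. For small $\eta>0$ it gives $c'\in C$ with $\|c'-c-h\|\le\sigma_Q(h)+\eta$, and this $c'$ lies in $C_R$. Therefore $\Phi(z')\le p(z-c)+M(\sigma_Q(h)+\eta)$. Taking infima over $c$ and $\eta$, we get
$$\Phi(z')-\Phi(z)\le M\sigma_Q(z'-z)\qquad(z,z'\in U).$$
The set $A$ of Lemma 3.3 is thus contained in $MQ\cap(D+\varepsilon B^*)$, and so it is fragmented.

Fix $\beta>0$ with $\beta(1+2M/\varepsilon)\le\varepsilon/2$; in particular $\beta\le\varepsilon/4$. Take $a,z,\delta$ as in (3.1), and note that $\delta\le s$. Choose $c_0\in C_R$ with
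$$p(z-c_0)\le\Phi(z)+\beta\delta.$$
By (3.2), $\|c_0-u\|\le r/4$. Each $c\in C\cap B(c_0,\delta)$ lies in $C_R$, so $\Phi(z+c-c_0)\le p(z-c_0)$. Together with (3.1) this gives
$$\langle a,c-c_0\rangle\le\varepsilon\|c-c_0\|+2\beta\delta.$$
Lemma 3.2 now yields $u'$, with $\|u'-c_0\|\le2\beta\delta/\varepsilon\le\delta/2$, at which (i) holds with radius $\delta/2$. Clearly $u'\in B(u,r)$.

To prove (ii), let $c\in C_R$. If $\|u'-c\|\le\delta/2$, then
$$p(u'-c)\ge\langle a,u'-c\rangle\ge-2\varepsilon\|u'-c\|.$$
Otherwise we use $p(c_0-c)\ge p(z-c)-p(z-c_0)\ge-\beta\delta$ to obtain
$$p(u'-c)\ge-\beta\delta(1+2M/\varepsilon)\ge-\varepsilon\delta/2\ge-\varepsilon\|u'-c\|.$$
Either estimate implies (ii). ∎

**Proposition 3.5.** *Let $D$ support $C$ at $u\in C\cap W$. For every $\varepsilon>0$ there is $u'\in C\cap B(u,\varepsilon)$ with $\hat N(C,u')\cap(D+\varepsilon B^*)\neq\emptyset$.*

**Proof.** Assume $\varepsilon\le1$ and put $\varepsilon_n=2^{-n-2}\varepsilon$. We construct $u_n\in C\cap W$, $a_n\in X^*$ and $\delta_n\in(0,1]$ such that $a_n+2\varepsilon_nB^*$ supports $C$ at $u_n$ with radius $\delta_n$.

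Lemma 3.4 gives the first triple, with $\|u_1-u\|\le\varepsilon_1$ and $a_1\in D+\varepsilon_1B^*$. Given the $n$th triple, apply the lemma to $a_n+2\varepsilon_nB^*$, with parameters $\varepsilon_{n+1}$ and $r=\varepsilon_n\delta_n$. We obtain the next triple, with
$$\delta_{n+1}\le\delta_n/2,\qquad\|u_{n+1}-u_n\|\le\varepsilon_n\delta_n,\qquad\|a_{n+1}-a_n\|\le3\varepsilon_n,$$
$$\langle a_n,c-u_{n+1}\rangle\le4\varepsilon_n\|c-u_{n+1}\|\qquad\forall c\in C\cap B(u_n,\delta_n). \tag{3.3}$$
The norm limits $u'$ and $a$ satisfy $\|u'-u_n\|\le2\varepsilon_n\delta_n$ and $\|a-a_n\|\le6\varepsilon_n$. So $u'\in C\cap B(u,\varepsilon)$ and $a\in D+\varepsilon B^*$.

Let $c\in C$ with $\delta_{n+1}/2<\|c-u'\|\le\delta_n/2$. Then $c\in B(u_n,\delta_n)$ and $\|u'-u_{n+1}\|\le2\varepsilon_n\|c-u'\|$. From (3.3),
$$\langle a,c-u'\rangle\le\big[4(1+2\varepsilon_n)+2\|a_n\|+6\big]\varepsilon_n\|c-u'\|.$$
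These annuli cover a punctured neighbourhood of $u'$, and the coefficient tends to $0$. Hence $a\in\hat N(C,u')$. ∎

**Theorem 3.6.** *For $x\in C\cap W$ put*
$$A_n=\bigcup\{\hat N(C,u)\cap B^*:\ u\in C\cap B(x,1/n)\}.$$
*Then $\partial_Ad_C(x)\subset\mathrm{cl}^*A_n$ for every $n$.*

**Proof.** Let $x^*\in\partial_Ad_C(x)$, let $L$ be finite dimensional, and let $0<\varepsilon\le1$ with $B(x,3\varepsilon)\subset W$. By (A) there are $z\in B(x,\varepsilon)$ and $\delta\in(0,1]$ such that
$$d_C(z-l)\ge d_C(z)-\langle x^*,l\rangle-\varepsilon\|l\|\qquad(l\in L,\ \|l\|\le\delta). \tag{3.4}$$
Since $\|x^*\|\le1$, the function
$$p(h)=\inf_{l\in L}\big(\|h-l\|+\langle x^*,l\rangle+\varepsilon\|l\|\big)$$
is sublinear and satisfies $|p|\le\|\cdot\|$. Thus $p=\sigma_D$, where $D\subset B^*$ and $\|a-x^*\|_L\le\varepsilon$ for all $a\in D$.

Put $\eta=\varepsilon^2\delta/2$ and choose $c_0\in C$ with $\|z-c_0\|\le d_C(z)+\eta$. Let $c\in C\cap B(c_0,\varepsilon\delta)$ and $h=c_0-c$. We estimate the expression under the infimum.

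- If $\|l\|\le\delta$, then $d_C(z-l)\le d_C(z)+\eta+\|h-l\|$. By (3.4), the expression is at least $-\eta$.
- If $\|l\|>\delta$, the expression is at least $\varepsilon\|l\|-\|h\|\ge0$.

So $\sigma_D(c_0-c)\ge-\eta$. By Lemma 3.2, $D+\varepsilon B^*$ supports $C$ at a point within $\varepsilon/2$ of $c_0$, hence within $3\varepsilon$ of $x$.

Proposition 3.5 gives $u'\in C\cap B(x,4\varepsilon)$ and $a\in\hat N(C,u')\cap(D+2\varepsilon B^*)$. The normal $a/(1+2\varepsilon)$ belongs to $B^*$ and is within $5\varepsilon$ of $x^*$ on $L$. As $L$ is arbitrary and $\varepsilon$ is arbitrarily small, the theorem follows. ∎

## 4. Normal cones, subdifferentials and tangent cones

Here $X$ is any Banach space. Let $N_0(C,x)$ be the cone of weak-star limits of sequences $a_n\in\hat N(C,u_n)$ with $u_n\to x$ in $C$. We have $N_0\subset N_F\subset\hat N_G$.

**Theorem 4.1.** *Let a fragmented closed cone $K^*$ control the closed set $C$ at $x$.*

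*(a) $N_G(C,x)=\mathrm{cl}^*N_0(C,x)=\mathrm{cl}^*N_F(C,x)$.*

*(b) If $K^*$ is angelic, then $\hat N_G(C,x)=N_0(C,x)=N_F(C,x)$.*

*(c) If $K^*$ is locally compact, then*
$$N_A(C,x)=\hat N_G(C,x)=N_G(C,x)=\mathrm{cl}^*N_F(C,x).$$
*If it is also angelic, the closure can be omitted.*

**Proof.** Let $x^*\in\partial_Ad_C(x)$. For large $n$, the sets $A_n$ of Theorem 3.6 lie in $K^*\cap B^*$. Given a closed neighbourhood $V$ of $x^*$, choose $a_n\in A_n\cap V$. By (F), a subsequence converges to a point of $V\cap N_0(C,x)$. This proves (a).

In the angelic case, Lemma 2.1 gives $x^*\in N_0(C,x)$, which proves (b). Part (c) follows from (a), (b), (1.2) and the closedness of $N_A(C,x)$. ∎

**Theorem 4.2.** *Let $f$ be lower semicontinuous and finite at $x$. Suppose that a locally compact fragmented closed cone $H^*\subset X^*\times\mathbb R$ controls $\operatorname{epi}f$ at $(x,f(x))$. Then*
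$$\partial_Af(x)=\partial_Gf(x)=\hat\partial_Gf(x)=\mathrm{cl}^*\partial_Ff(x)=\mathrm{cl}^*\partial_A^{\sigma_1}f(x)=\mathrm{cl}^*\partial_A^{\sigma_2}f(x).$$
*If $H^*$ is also angelic, all three closures can be omitted.*

**Proof.** Let $S_0$ be the sequential upper limit of $\partial^F_0f(u)$ as $u\to x$ and $f(u)\to f(x)$. Let
$$S_1=\{x^*:(x^*,-1)\in N_A(\operatorname{epi}f,(x,f(x)))\}.$$
Each of the three sequential subdifferentials lies between $S_0$ and the closed set $\partial_Af(x)$. Property (A), applied to the subspaces $L\times\mathbb R$, gives $\partial_Af(x)\subset S_1$. By Theorem 4.1(c), $S_1=\partial_Gf(x)=\hat\partial_Gf(x)$.

If $(u^*,-\lambda)\in N_0(\operatorname{epi}f,(x,f(x)))$ and $\lambda>0$, then $u^*/\lambda\in S_0$, by the last fact recalled in Section 1. For $x^*\in S_1$, Theorem 4.1 shows that $(x^*,-1)$ is the limit of a net of such pairs. Hence $S_1\subset\mathrm{cl}^*S_0$. In the angelic case $(x^*,-1)$ is itself such a pair, so $S_1\subset S_0$. ∎

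**Remark.** In Asplund spaces, the hypotheses of [14, Theorem 4.1] give control by $H^*=K^*\times\mathbb R$; see [14, Theorem 5.6]. That theorem and its Corollaries 6.4 and 6.5 are therefore special cases of Theorems 4.1 and 4.2.

**Corollary 4.3.** *Let $J$ be a weakly compact linear operator from $X$ into a Banach space. If $|f(u)-f(v)|\le\|J(u-v)\|$ for $u,v$ near $x$, then $\partial_Ff(x)=\partial_Af(x)\neq\emptyset$.*

**Proof.** The image $D$ of the dual unit ball under $J^*$ is weakly compact. Hence the closed cone $H^*=\mathbb R_+(D\times\{-1\})$ is locally compact, fragmented and angelic. It is the polar of $\{(h,r):\|Jh\|\le r\}$. The latter cone lies in the Clarke tangent cone of $\operatorname{epi}f$ at all its points near $(x,f(x))$. So $H^*$ controls $\operatorname{epi}f$ there, and Theorem 4.2 applies. ∎

**Theorem 4.4.** *Let a fragmented closed cone $K^*$ control the closed set $C$ at $x$. With lower limits taken as $u\to x$ in $C$,*
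$$\liminf\ \mathrm{clco}\,WK(C,u)\subset T(C,x).$$
*If $K^*$ is also locally compact, then*
$$T(C,x)=\liminf\ \mathrm{clco}\,K(C,u)=\liminf\ \mathrm{clco}\,WK(C,u). \tag{4.1}$$

**Proof.** Let $v\notin T(C,x)$. Some $x^*\in\partial_Ad_C(x)$ satisfies $\langle x^*,v\rangle>\varepsilon>0$. Theorem 3.6 gives $u_n\to x$ and $a_n\in\hat N(C,u_n)\cap B^*$ with $\langle a_n,v\rangle>\varepsilon$. Weakly convergent sequences are bounded, so $a_n\le0$ on $WK(C,u_n)$. The distance from $v$ to $\mathrm{clco}\,WK(C,u_n)$ is therefore at least $\varepsilon$, which proves the inclusion.

Control by a locally compact cone gives $T(C,x)\subset\liminf\mathrm{clco}\,K(C,u)$ in every Banach space [14, Proposition 7.3]. Since $K\subset WK$, (4.1) follows. ∎

## 5. The converse for convex cones

Let $X$ be any Banach space, let $K^*$ be a closed convex cone, and let $P\subset X$ be its negative polar. Call a closed set $C$ *stable* if $C+P\subset C$. For such a set $P\subset T(C,u)$ at every $u\in C$. By the bipolar theorem, $K^*$ controls $C$ everywhere. In the same way, $K^*\times\mathbb R$ controls $\operatorname{epi}\Psi_C$.

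**Proposition 5.1.** *If $K^*$ is not locally compact, there is a stable closed set $C\ni0$ with $N_A(C,0)\not\subset N_c(C,0)$. If $K^*$ contains a null sequence, we can also arrange that*
$$T(C,0)\not\subset\liminf_{u\to0,\ u\in C}\mathrm{clco}\,K(C,u).$$

**Proof.** The span of $K^*$ is infinite dimensional. Choose linearly independent $b_0,b_1,b_2,b_3\in K^*$, and vectors $e_0,e_1,e_2$ with
$$\langle b_i,e_j\rangle=\delta_{ij},\qquad\langle b_3,e_j\rangle=-1\qquad(0\le i,j\le2).$$
For $E=\operatorname{span}\{e_0,e_1,e_2\}$, restriction maps $K^*$ onto $E^*$. By Lemma 2.2 we may apply Proposition 2.3 to $K^*\cap E^\perp$. The resulting function $g=\inf_i(a_i+\gamma_i)$ is invariant under translations by $E$. For $k\ge1$ put
$$C_k=\{y:\ \langle b_1,y\rangle\le-2^{-k},\ \ \langle b_2,y\rangle\le2^{-k},\ \ \langle b_0,y\rangle+kg(y)\le0\}.$$
Let $C$ be the closure of $\bigcup_kC_k$. All the functionals used belong to $K^*$, so $C$ is stable. The points
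$$u_k=2^{-k}\big(-\tfrac32e_1+\tfrac34e_2\big)\in C_k$$
tend to $0$, so $0\in C$.

*We show that $e_0\in T(C,0)$.* There is a constant $M$ such that each $a_i$ admits a vector $w_i$ with
$$\|w_i\|\le M,\qquad\langle a_i,w_i\rangle=1,\qquad\langle b_j,w_i\rangle=0\quad(j\le2).$$
Indeed, take $w$ with $\|w\|\le2$ and $\langle a_i,w\rangle=1$, and subtract $\sum_{j\le2}\langle b_j,w\rangle e_j$.

Given $y\in C_k$ and $t>0$, choose $i$ with $\langle a_i,y\rangle+\gamma_i\le g(y)+t/k$. The point $y'=y+te_0-(2t/k)w_i$ satisfies $g(y')\le g(y)-t/k$, so $y'\in C_k$. Thus $d_C(y+te_0)\le2Mt/k$.

Each $C_k$ is at positive distance from $0$. Given $n$, all points $y\in C$ close enough to $0$ therefore lie in the closure of $\bigcup_{k\ge n}C_k$. They satisfy $d_C(y+te_0)\le2Mt/n$ for all $t>0$. Hence $e_0\in T(C,0)$, and consequently $b_0\notin N_c(C,0)$.

*We show that $b_0\in N_A(C,0)$.* The open set
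$$O_k=\{y:\ -2^{1-k}<\langle b_1,y\rangle<-2^{-k},\ \ 2^{-k-1}<\langle b_2,y\rangle<2^{-k}\}$$
contains $u_k$ and misses every $C_j$ with $j\neq k$. So
$$C\cap O_k=\{y\in O_k:\ \langle b_0,y\rangle+kg(y)\le0\}. \tag{5.1}$$
Fix a finite dimensional $L$ and $\varepsilon>0$, and choose $k$ with $\|u_k\|<\varepsilon$. Since $0\in\partial_Ag(0)$, there are points $z$ arbitrarily close to $0$ such that
$$g(z+h)\ge g(z)-(\varepsilon/k)\|h\|\quad\text{for small }h\in L.$$
Put $u=u_k+z-(\langle b_0,z\rangle+kg(z))e_0$, so that $\langle b_0,u\rangle+kg(u)=0$. For $z$ close enough to $0$ we have $u\in C\cap O_k$ and $\|u\|<\varepsilon$. If $h\in L$ is small and $u+h\in C$, then (5.1) gives
$$\langle b_0,h\rangle\le-k\big(g(z+h)-g(z)\big)\le\varepsilon\|h\|.$$
By (A), $b_0\in N_A(C,0)$.

Finally, suppose that $K^*$ contains a null sequence. We may then take the Lipschitz function $g$ with Gâteaux derivative $0$ at the origin, and hence at each $u_k$. By (5.1), $b_0\le0$ on $K(C,u_k)$. The distance from $e_0$ to $\mathrm{clco}\,K(C,u_k)$ is thus at least $1/\|b_0\|$ for every $k$. ∎

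The next construction adapts the classical use of rough convex functions on non-Asplund spaces [6].

**Proposition 5.2.** *If $K^*$ is not fragmented, there is a stable closed set $C\ni0$ with $N_F(C,0)=\{0\}\ne\hat N_G(C,0)$.*

**Proof.** There are $\varepsilon>0$ and a nonempty set $A_0\subset K^*\cap B^*$ all of whose nonempty relatively open parts have diameter greater than $2\varepsilon$. Choose $e\in X$ taking the value $1$ at some point of $A_0$. Put
$$A=\{a/\langle a,e\rangle:\ a\in A_0,\ |\langle a,e\rangle-1|<\eta\}.$$
For small $\eta>0$, this normalization is weak-star continuous and moves points by at most $\min(1,\varepsilon/2)$. Then $A\subset K^*\cap2B^*$, and its nonempty relatively open parts have diameter greater than $\varepsilon$.

Let $g(y)=\inf_{a\in A}\langle a,y\rangle$ and $C=\{g\le0\}$. This set is stable, and $d_C(te)\ge t/2$ for $t>0$. Hence $e\notin T(C,0)$ and $\hat N_G(C,0)\ne\{0\}$.

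Let $\tau>0$ and $x^*\in\partial^F_\tau\Psi_C(u)$. If $g(u)<0$, then $\|x^*\|\le\tau$. Suppose $g(u)=0$. Put $M=1+3\|e\|$ and choose $t>0$ such that
$$\langle x^*,c-u\rangle\le2\tau\|c-u\|\qquad\forall c\in C\cap B(u,Mt).$$
Choose $\gamma\in(0,1]$ with $\gamma|\langle x^*,e\rangle|\le\tau$. The set $S=\{a\in A:\langle a,u\rangle<\gamma t\}$ is nonempty and relatively open.

For $a\in S$ and $\|h\|\le1$, the point $c=u+th-\langle a,u+th\rangle e$ satisfies $\langle a,c\rangle=0$ and lies in $C\cap B(u,Mt)$. It follows that
$$\|x^*-\langle x^*,e\rangle a\|\le(2M+1)\tau\qquad\forall a\in S.$$
Since $S$ has diameter greater than $\varepsilon$, we get $|\langle x^*,e\rangle|\le2(2M+1)\tau/\varepsilon$. Therefore $\|x^*\|\le(2M+1)(1+4/\varepsilon)\tau$. The constant does not depend on $u$, so $N_F(C,0)=\{0\}$. ∎

**Theorem 5.3.** *Let $X$ be a Banach space and $K^*\subset X^*$ a weak-star closed convex cone. Below, $(C,x)$ ranges over all closed sets $C$ and points $x$ at which $K^*$ controls $C$.*

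*(a) The following are equivalent:*

1. *$K^*$ is locally compact;*
2. *$N_A(C,x)=\hat N_G(C,x)$ for all $(C,x)$;*
3. *$N_A(C,x)\subset N_c(C,x)$ for all $(C,x)$.*

*(b) The following are equivalent:*

1. *$K^*$ is locally compact and fragmented;*
2. *$N_A(C,x)=\mathrm{cl}^*N_F(C,x)$ for all $(C,x)$;*
3. *$\partial_Af(x)=\mathrm{cl}^*\partial_Ff(x)$ whenever $f$ is lower semicontinuous, finite at $x$, and $K^*\times\mathbb R$ controls $\operatorname{epi}f$ at $(x,f(x))$.*

*If $K^*$ is angelic, these equivalences also hold with the closures omitted.*

*(c) If $K^*$ is fragmented and angelic, then (4.1) holds for all $(C,x)$ if and only if $K^*$ is locally compact.*

**Proof.** Part (a) follows from (1.2), the inclusion $\hat N_G\subset N_c$ and Proposition 5.1.

In (b), the first condition implies the others by Theorems 4.1 and 4.2, without closures in the angelic case. If it fails, Proposition 5.1 or 5.2 gives a stable set with $N_A(C,0)\not\subset\mathrm{cl}^*N_F(C,0)$. This set and its indicator function violate the other two conditions.

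Part (c) follows from Theorem 4.4 and Proposition 5.1, because an angelic cone that is not locally compact contains a null sequence. ∎

## 6. The converse for an individual set

In this section $X$ is reflexive, so the cone $X^*$ is itself fragmented and angelic. By Theorem 3.6, a closed cone containing the Fréchet normals to $C$ at all points near $x$ controls $C$ at $x$.

The first step in the next proof is the metric inequality argument of [14, Section 5].

**Lemma 6.1.** *Let $\dim X=\infty$, and let $0$ be a non-isolated point of the closed set $C$. Suppose that one inequality of the form (1.1) holds on $\hat N(C,u)$ for all $u\in C$ with $0<\|u\|<r$. Then a locally compact cone controls $C$ at $0$.*

**Proof.** By Theorem 3.6, the same inequality holds on $\partial_Ad_C(u)$ at these points. Put $\lambda=1/(N+2)$. We first prove:

(∗) If $c\in C$, $0<\|c\|<r/2$ and $d_L(c-z)<\lambda\|c\|$, then there is $y\in C\cap(z+L)$ with $\|y-c\|\le d_L(c-z)/\lambda$.

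Apply Ekeland's principle to $d_L(\cdot-z)$ on $C$. It gives $y\in C$ with $\|y-c\|\le d_L(c-z)/\lambda$ which, by exact penalization, minimizes
$$d_L(\cdot-z)+\lambda\|\cdot-y\|+(1+\lambda)d_C.$$
Note that $0<\|y\|<r$. If $y\notin z+L$, the sum rule gives a unit vector $y^*\in L^\perp$ and $a\in(1+\lambda)\partial_Ad_C(y)$ with $\|a+y^*\|\le\lambda$. Then $1-\lambda\le\|a\|\le N\lambda$, which is false. This proves (∗).

Now fix $h\notin L$ with $\|h\|\le1$, and let $0<t<\lambda r/4$. Take a nonzero point of $C$ very close to $0$, and apply (∗) with a nearby $z\notin L+\mathbb Rh$. This gives $c\in C\setminus(L+\mathbb Rh)$ with $\|c\|\le t/2$. The segment $[c,th]$ has distance $\rho>0$ from $L$. Divide it by points $z_0=c,z_1,\dots,z_m=th$ into steps shorter than $\lambda\rho$.

Starting from $y_0=c$, use (∗) repeatedly to find $y_j\in C\cap(z_j+L)$ with $\|y_{j+1}-y_j\|\le\|z_{j+1}-z_j\|/\lambda$. Each step is permitted, because
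$$\rho\le\|y_j\|\le\|c\|+\|th-c\|/\lambda\le2t/\lambda<r/2.$$
For $a\in\hat N(C,0)$ we obtain
$$t\langle a,h\rangle=\langle a,y_m\rangle+\langle a,th-y_m\rangle\le o(t)+(1+2/\lambda)\,t\,\|a\|_L.$$
Hence $\|a\|\le(1+2/\lambda)\|a\|_L$. This inequality now holds for all Fréchet normals at points near $0$, and it defines a locally compact closed cone. ∎

A *chart at $x$* is a $C^1$ diffeomorphism $\psi$ of $X$ onto itself with $\psi(x)=x$ and $\psi'(x)=I$. Write $C_\psi=\psi^{-1}(C)$. Then
$$\hat N(C_\psi,y)=\psi'(y)^*\hat N(C,\psi(y)). \tag{6.1}$$
Since $\psi'(y)\to I$ in norm as $y\to x$, and $N_F=N_0$ by Theorem 4.1(b), we have
$$N_F(C_\psi,x)=N_F(C,x). \tag{6.2}$$

**Theorem 6.2.** *Let $X$ be reflexive, and let $x$ be a non-isolated point of a closed set $C$.*

*(a) If a locally compact cone controls $C$ at $x$, then $N_A(C_\psi,x)=N_F(C,x)$ for every chart $\psi$ at $x$.*

*(b) Otherwise, for every norm separable set $Y\subset X^*$ and every $\varepsilon\in(0,1)$, there is a chart $\psi$ at $x$ with*
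$$\sup_y\|\psi'(y)-I\|\le\varepsilon\qquad\text{and}\qquad Y\subset N_A(C_\psi,x).$$
*In particular, if $X$ is separable, we can have $N_A(C_\psi,x)=X^*$.*

**Proof.** (a) Suppose that $\|a\|\le N\|a\|_L$ and $\|\psi'(y)-I\|\le1/(2N)$. Then $\|\psi'(y)^*a\|\le3N\|\psi'(y)^*a\|_L$. By (6.1), a locally compact cone controls $C_\psi$ at $x$. Apply Theorem 4.1(c) and (6.2).

(b) Here $\dim X=\infty$, and we may take $x=0$. Let $S_n$ be the set of unit Fréchet normals to $C$ at points $u$ with $0<\|u\|<1/n$. By Lemma 6.1, $0\in\mathrm{cl}^*S_n$ for all $n$. Lemma 2.1 gives nonzero points $u_k\to0$ in $C$ and unit vectors $a_k\in\hat N(C,u_k)$ tending weakly to $0$.

Passing to a subsequence, assume $\|u_{k+1}\|<\|u_k\|/4$. With $r_k=\|u_k\|/2$, the balls $B(u_k,r_k)$ are disjoint and accumulate only at $0$. Choose unit vectors $w_k$ with $\langle a_k,w_k\rangle=1$.

The functions $|\langle a_k,\cdot\rangle|$ are continuous and uniformly bounded on the weakly compact ball $B(0,1)$, and they tend pointwise to $0$. By dominated convergence they tend weakly to $0$ in the space of continuous functions on that ball. Mazur's theorem gives a partition of $\mathbb N$ into successive finite intervals $I_n$, and convex weights $(\mu_k)_{k\in I_n}$, such that
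$$\sum_{k\in I_n}\mu_k|\langle a_k,h\rangle|\le4^{-n}\|h\|\qquad\forall h\in X. \tag{6.3}$$

Choose a sequence $(b_n)$ in $B^*$ in which every term is repeated infinitely often and such that $\bigcup_n\mathbb R_+b_n$ has $Y$ in its norm closure. A reflexive space has an equivalent Fréchet smooth norm [6]. So there is a Lipschitz $C^1$ function $\theta:X\to[0,1]$ equal to $1$ near $0$ and to $0$ outside $B(0,1)$. Put $\kappa=\varepsilon/(1+\sup\|\theta'\|)$ and $\delta_n=\kappa2^{-n}$, and define
$$\psi(y)=y+\sum_n\sum_{k\in I_n}\delta_n\,\theta\Big(\frac{y-u_k}{r_k}\Big)\langle b_n,y-u_k\rangle\,w_k.$$

The term with index $k\in I_n$ is supported in $B(u_k,r_k)$. Its norm is at most $\delta_n\|y\|$, and its derivative has norm at most $2^{-n}\varepsilon$. Thus $\psi$ is $C^1$, $\psi(0)=0$, $\psi'(0)=I$ and $\|\psi'-I\|\le\varepsilon$. The contraction principle and the inverse function theorem show that $\psi$ is a chart.

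For $k\in I_n$ we have $\psi(u_k)=u_k$ and $\psi'(u_k)^*a_k=a_k+\delta_nb_n$. By (6.1),
$$b_n+a_k/\delta_n\in\hat N(C_\psi,u_k).$$
Let $h_1,\dots,h_m\in B(0,1)$. By (6.3), each $I_n$ contains an index $k$ with
$$\sum_{i=1}^m|\langle a_k/\delta_n,h_i\rangle|\le m2^{-n}/\kappa.$$
Fix a term $b$ of the sequence $(b_n)$ and let $n\to\infty$ through indices with $b_n=b$. Every weak-star neighbourhood of $b$ then contains Fréchet normals to $C_\psi$ at points arbitrarily close to $0$. Hence $b\in N_A(C_\psi,0)$. This cone is closed, so it contains $Y$. ∎

**Corollary 6.3.** *Let $X$ be reflexive, $C$ closed and $x\in C$, with $N_F(C,x)\neq X^*$. The following are equivalent:*

*(i) a locally compact cone controls $C$ at $x$;*

*(ii) $N_A(C_\psi,x)=N_F(C_\psi,x)$ for every chart $\psi$ at $x$.*

**Proof.** The point $x$ is not isolated, since $N_F(C,x)\neq X^*$. Apply Theorem 6.2 and (6.2), taking for $Y$ a single functional outside $N_F(C,x)$. ∎

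## 7. Complements

The closure in Theorem 4.2 cannot be omitted in general. Borwein and Fitzpatrick [1] give a Lipschitz function on an Asplund space whose limiting subdifferential is not weak-star closed. We use the angelic property of the cone only as a sufficient condition for omitting it.

The converses have the limits given in their statements. Theorem 5.3 concerns convex cones, and it does not assert that fragmentability is necessary for (4.1). Corollary 6.3 is proved only in reflexive spaces. Example 3 shows that its condition (ii) cannot be reduced to the identity chart.
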